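# A Short Proof of Convergence for Unstable Reinforcement Learning under Logarithmic Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unstable reinforcement learning problem, the cost can grow exponentially along a trajectory, which forces policy gradient methods to use very small learning rates. Zhang et al. (2022) proposed descending the logarithm of the cost and gave a convergence rate for this method. We give a short proof of their theorem. Once the chain-rule coefficients are frozen at the current iterate, the update becomes a contraction that fixes the optimum, and one application of the mean value inequality gives the rate. The proof covers their whole range of learning rates and replaces their contraction factor by its square.

## 1. Introduction

The curvature of a finite-horizon cost can be far larger at a destabilizing policy than at the optimum. A fixed learning rate that is safe at the start of training may therefore be too small later. Zhang et al. (2022), cited below as [Z], address this by running gradient descent on $\log V_T$ instead of the cost $V_T$. Their main result, [Z, Theorem 3.9], shows that each step contracts the distance to the optimum by a factor governed by the current policy. For vanilla gradient descent, the corresponding factor is limited by the initial policy [Z, Theorem 3.7].

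We derive both theorems from one short lemma. The argument needs neither a smoothness constant nor a strong convexity constant for $V_T$, and it never estimates the optimality gap. No result of [Z] is assumed.

## 2. Background and Related Work

### 2.1. Policy Gradient for Unstable Systems

Fazel et al. (2018) proved global convergence of policy gradient for the linear–quadratic regulator from a stabilizing initial policy. Perdomo et al. (2021) find such a policy by annealing the discount factor. In [Z], the horizon is finite and the step cost is modelled as a sum of exponentials $d_k\phi_k(\theta)^t$. We work in that model.

The only earlier proof of [Z, Theorem 3.9] that we know is the original one. It expands $\|\theta_{l+1}-\theta_*\|^2$ and bounds the cross term by showing that $V_T$ is strongly convex. The quadratic term needs three further steps:

- a smoothness estimate for powers of a function [Z, Lemma G.3];
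- a bound on the gradient norm by the optimality gap [Z, Lemma G.4];
- monotonicity along rays, to evaluate the smoothness constant at the current iterate [Z, Remark G.5].

The second step is delicate. Its smoothness constant is computed on the segment from $\theta$ to $\theta_*$ but is used along the negative gradient, which may point elsewhere. Our proof dispenses with the expansion and with all of these steps. From [Z] we retain the formula for the Hessian and the termwise comparison of a geometric sum with its derivatives, both rederived below.

### 2.2. Contraction of Gradient Steps

Bounding a gradient step through its Jacobian $I-h\nabla^2f$ is classical (Polyak, 1987, Section 1.4). Applied directly to $V_T$ or $\log V_T$, it brings in the derivatives of the chain-rule coefficients, and $\log V_T$ need not be convex.

Reading the gradient of the logarithm of a sum as a reweighted gradient is also familiar, for example from tilted risk minimization (Li et al., 2021). The closest viewpoint is that of Efroni et al. (2025). They study objectives with a common minimizer and analyze each step as a gradient step on a weighted sum whose weights are held fixed. Our contribution is to observe that the method of [Z] has this form, so that the classical argument applies to the $\phi_k$ themselves.

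## 3. Proposed Proof

**Road-map.** By the chain rule, a step of either method has the form
$$\theta_{l+1}=\theta_l-\sum_k w_k\nabla\phi_k(\theta_l),\qquad w_k>0.$$
We treat the numbers $w_k$ as constants and let only the argument of $\nabla\phi_k$ vary. The resulting map fixes $\theta_*$, because every $\nabla\phi_k$ vanishes there. It is a contraction when $L_1\sum_kw_k\le1$, and the learning rate conditions guarantee this inequality. Theorem 3.5 treats the vanilla method and Theorem 3.6 the logarithmic mapping. Complete proofs are in Appendix A.

### 3.1. Problem Formulation and Assumptions

Let $V_T(\theta)$ be the expected cost over a horizon $T\ge1$ of the policy with parameter $\theta\in\mathbb R^d$. Write $J_T=\nabla^2V_T$, let $\rho_{max}$ denote the spectral radius, and put
$$p(x)=1+x+\dots+x^T.$$
Norms are Euclidean for vectors and operator norms for matrices. The hypotheses are those of [Z, Assumptions 3.1, 3.3, 3.4 and Remark 3.5].

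**Assumption 3.1.** $V_T(\theta)=\sum_{k=1}^m d_k\,p(\phi_k(\theta))$, where $d_k>0$ and $0\le\underline C<\phi_k(\theta)\le\overline C$.

**Assumption 3.2.** Each $\phi_k$ is twice differentiable and $L_2$-Lipschitz, and $\nabla\phi_k$ is $L_1$-Lipschitz.

**Assumption 3.3.** On an open convex set $\mathcal A$, the $\phi_k$ have a common minimizer $\theta_*$ and are $\alpha$-strongly convex with $\alpha>0$:
$$\phi_k(z+v)\ge\phi_k(z)+v^\top\nabla\phi_k(z)+\tfrac\alpha2\|v\|^2\qquad(z,\ z+v\in\mathcal A).$$

**Remark 3.4.** The convexity assumption is local, so the results concern steps taken from points of $\mathcal A$. This is implicit in [Z], where strong convexity is applied between $\theta_l$ and $\theta_*$. It cannot be dropped, since the assumptions allow every $\phi_k$ to be constant far from $\theta_*$. Openness is a convenience: the contraction estimates extend to the closure of $\mathcal A$ by continuity.

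Define
$$\omega(\theta)=\sum_{k=1}^m d_k\,p'(\phi_k(\theta)),\qquad \omega^*=\inf_\theta\omega(\theta),\qquad \Lambda(\theta)=L_1\omega(\theta)+L_2^2\sum_{k=1}^m d_k\,p''(\phi_k(\theta)).$$
The infimum may be taken over $\mathcal A$ or over $\mathbb R^d$. For $x>0$ we have $p'(x)\ge1$ and $p''(x)\ge0$, so $\omega^*>0$ and $L_1\omega\le\Lambda$. The vanilla learning rate condition of [Z] reads $\eta<1/\Lambda(\theta)$.

### 3.2. Convergence Rate Derivation

**Theorem 3.5** (Theorem 3.7 of [Z]). *Under Assumptions 3.1–3.3, let $\theta_{l+1}=\theta_l-\eta\nabla V_T(\theta_l)$, with $\theta_l\in\mathcal A$ and $0<\eta<1/\Lambda(\theta_l)$ at each step. Then $q=(1-\eta\omega^*\alpha)^2$ satisfies*
$$\|\theta_l-\theta_*\|^2\le q^l\|\theta_0-\theta_*\|^2,\qquad 1-\frac{2\omega^*\alpha}{\rho_{max}(J_T(\theta_0))}\le q<1.$$

**Logarithmic mapping.** Gradient descent on $\log V_T$ is the iteration
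$$\theta_{l+1}=\theta_l-\frac{\eta}{V_T(\theta_l)}\nabla V_T(\theta_l).\tag{1}$$

**Theorem 3.6** (Main theorem; Theorem 3.9 of [Z]). *Under Assumptions 3.1–3.3, run (1) with*
$$0<\eta<\frac{\underline C}{L_1T+L_2^2T(T-1)}.\tag{2}$$
*Whenever $\theta_l\in\mathcal A$, the number $q_l=\big(1-\eta\omega^*\alpha/V_T(\theta_l)\big)^2$ satisfies*
$$\|\theta_{l+1}-\theta_*\|^2\le q_l\|\theta_l-\theta_*\|^2,\qquad 1-\frac{2\omega^*\alpha}{\rho_{max}(J_T(\theta_l))}\le q_l<1.\tag{3}$$

**Remark 3.7.** The numerator in (2) is written $C$ in the statement in [Z] and identified as $\underline C$ in its proof. That statement records only the lower bound on $q_l$, which by itself does not imply convergence. Its substance is the value $1-\eta\omega^*\alpha/V_T(\theta_l)$ obtained in the proof. This value lies in $[0,1)$ and our $q_l$ is its square, so (3) holds for the original value as well. The same applies to $q$ in Theorem 3.5. Since (3) concerns a single step, $\eta$ may also vary with $l$.

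The same lemma gives a rate that is uniform along the trajectory, for a range of learning rates that contains (2) and does not involve $L_2$.

**Corollary 3.8.** *Under Assumptions 3.1–3.3, run (1) with $0<\eta\le\underline C/(L_1T)$. If $\mathcal A$ contains the closed ball about $\theta_*$ of radius $\|\theta_0-\theta_*\|$, then all iterates stay in that ball and*
$$\|\theta_l-\theta_*\|\le\Big(1-\frac{\eta\alpha}{1+\overline C}\Big)^l\|\theta_0-\theta_*\|.$$

## 4. Conclusion

In the model of [Z], a policy gradient step is a gradient step on a positive combination of strongly convex functions with a common minimizer. Its contraction is controlled by the total weight of the combination. The logarithm keeps that weight between two constants, however large the cost is. This gives the convergence theorem of [Z] with a sharper factor, and convergence for learning rates of order $1/T$ rather than $1/T^2$.

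## References

Efroni, Y., Kretzu, B., Jiang, D., Bhandari, J., Zhu, Z., and Ullrich, K. Aligned multi objective optimization. arXiv:2502.14096, 2025.

Fazel, M., Ge, R., Kakade, S. M., and Mesbahi, M. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, pp. 1467–1476, 2018.

Li, T., Beirami, A., Sanjabi, M., and Smith, V. Tilted empirical risk minimization. In *ICLR*, 2021. arXiv:2007.01162.

Perdomo, J. C., Umenberger, J., and Simchowitz, M. Stabilizing dynamical systems via policy gradient methods. In *NeurIPS*, 2021.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

[Z] Zhang, W., Nguyen, L. M., Das, S., Megretski, A., Daniel, L., and Weng, T.-W. Fast convergence for unstable reinforcement learning problems by logarithmic mapping. In *ICML Workshop on Decision Awareness in Reinforcement Learning*, 2022.

## A. Proofs of the Convergence Results

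We use the mean value inequality: a differentiable map on an open convex set whose Jacobian has norm at most $r$ is $r$-Lipschitz.

We also use the assumptions in differential form. Difference quotients in Assumption 3.2 give $\|\nabla\phi_k\|\le L_2$ and $\|\nabla^2\phi_k\|\le L_1$. A second-order Taylor expansion in Assumption 3.3 gives $\nabla^2\phi_k\succeq\alpha I$ on $\mathcal A$. Since $\theta_*$ is an interior minimizer, $\nabla\phi_k(\theta_*)=0$.

**Lemma A.1.** *Let $\theta\in\mathcal A$ and $h>0$ satisfy $hL_1\omega(\theta)\le1$. Then $r=1-h\alpha\omega(\theta)$ lies in $[0,1)$, and*
$$\|\theta-h\nabla V_T(\theta)-\theta_*\|\le r\,\|\theta-\theta_*\|.$$

*Proof.* Fix the positive numbers $w_k=h\,d_k\,p'(\phi_k(\theta))$, whose sum is $h\omega(\theta)$, and define
$$G(z)=z-\sum_k w_k\nabla\phi_k(z).$$
Then $G(\theta)=\theta-h\nabla V_T(\theta)$ by the chain rule, and $G(\theta_*)=\theta_*$. For $z\in\mathcal A$, the Jacobian $I-\sum_kw_k\nabla^2\phi_k(z)$ is symmetric, with eigenvalues in
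$$[\,1-hL_1\omega(\theta),\ 1-h\alpha\omega(\theta)\,]\subseteq[0,r].$$
Hence $0\le r<1$, and the mean value inequality gives $\|G(\theta)-G(\theta_*)\|\le r\|\theta-\theta_*\|$. ∎

The Hessian of $V_T$ is needed only because the lower bounds on $q$ and $q_l$ mention it. By the chain rule,
$$J_T=\sum_kd_k\big[p'(\phi_k)\nabla^2\phi_k+p''(\phi_k)\nabla\phi_k\nabla\phi_k^\top\big].$$
This matrix is positive definite on $\mathcal A$, and the triangle inequality bounds its norm by $\Lambda$. Thus
$$0<\rho_{max}(J_T(\theta))\le\Lambda(\theta)\qquad(\theta\in\mathcal A).\tag{4}$$

**Proof of Theorem 3.5.** Since $\eta L_1\omega(\theta_l)\le\eta\Lambda(\theta_l)<1$, Lemma A.1 applies at each step with $h=\eta$, and $0\le r\le1-\eta\omega^*\alpha<1$. Squaring and iterating gives the distance bound and $q<1$. By (4), $\eta<1/\rho_{max}(J_T(\theta_0))$, so
$$q\ge1-2\eta\omega^*\alpha\ge1-\frac{2\omega^*\alpha}{\rho_{max}(J_T(\theta_0))}.\qquad∎$$

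**Proof of Theorem 3.6.** Comparing coefficients gives, for $x>0$,
$$xp'(x)\le Tp(x),\qquad xp''(x)\le T(T-1)p(x).\tag{5}$$
Take $x=\phi_k(\theta_l)>\underline C$ and sum with weights $d_k$ to obtain
$$\underline C\,\Lambda(\theta_l)\le\big(L_1T+L_2^2T(T-1)\big)V_T(\theta_l).$$
By (2), the step $h=\eta/V_T(\theta_l)$ therefore satisfies $h\Lambda(\theta_l)<1$.

Since $L_1\omega\le\Lambda$, Lemma A.1 applies, with $0\le r\le1-h\omega^*\alpha<1$. Squaring gives the distance bound in (3) and $q_l<1$. By (4), $h<1/\rho_{max}(J_T(\theta_l))$, so
$$q_l=(1-h\omega^*\alpha)^2\ge1-2h\omega^*\alpha\ge1-\frac{2\omega^*\alpha}{\rho_{max}(J_T(\theta_l))}.\qquad∎$$

**Proof of Corollary 3.8.** Comparing coefficients also gives $p(x)\le(1+x)p'(x)$ for $x>0$. Together with the first inequality of (5), this yields
$$\frac1{1+\overline C}\le\frac{\omega(\theta)}{V_T(\theta)}\le\frac T{\underline C}.$$
Suppose $\theta_l$ lies in the ball, and put $h=\eta/V_T(\theta_l)$. The upper bound gives $hL_1\omega(\theta_l)\le1$, so Lemma A.1 applies. The lower bound gives $0\le r\le1-\eta\alpha/(1+\overline C)<1$. Thus $\theta_{l+1}$ lies in the ball as well, and the estimate follows by induction. ∎
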